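# A Sharp Converse for Asynchronous Unsourced Multiple Access with Finite Energy per User

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how much energy worst-case delays cost on the real Gaussian asynchronous unsourced multiple access channel (AUMAC) when the codebook is arbitrary. The numbers of users $K$ and of messages $M$ grow linearly in the blocklength $n$, the transmitted messages are distinct, the energy $E$ per user is fixed, and the maximum delay $D$ tends to infinity with $D/n\to\alpha<1$.

We prove that no code has a smaller limiting worst-case per-user probability of error (PUPE) than orthogonal signaling with unknown phases, even if the receiver knows the delay vector. The bound is explicit in the Marcum Q-function. It is attained when $\alpha=0$ and $\lim M/n<1/2$, and there it strictly exceeds the synchronous optimum. For every $\alpha<1$, the largest payload $\log((M-K)/K)$ attainable with PUPE $\epsilon$ at sufficiently small positive user density is
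$$E/2-\sqrt E\,Q^{-1}(\epsilon)-\log(1+\alpha\sqrt E)+O(1),\qquad E\to\infty .$$
The main tool is a new extremal inequality. Among trigonometric polynomials of given energy without a constant term, observed in white Gaussian noise after a uniformly random shift, a sinusoid is the easiest to detect at every false-alarm level.

## I. Introduction

Massive machine-type networks must serve many devices, each with a short message and little energy. The unsourced multiple access channel (UMAC) of Polyanskiy [1] models this situation. The devices share one codebook, and the receiver lists the transmitted messages without naming their senders.

The energy needed for synchronous access is commonly studied with a number of users proportional to the blocklength [1]–[3]. At low user density, the single-user limit is then nearly attainable. For a single user, energy $E$ carries $E/2-\sqrt E\,Q^{-1}(\epsilon)+\frac12\log E+O(1)$ nats at error probability $\epsilon$ [4].

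Cheap devices, however, are hard to synchronize. Mild asynchronicity does not change the classical capacity region [5], whereas exponentially large timing uncertainty raises the single-user cost per bit [6]. Asynchronous schemes for massive access appear in [7]–[9], and delays can even help linear codes on the binary adder channel [10].

The closest work is by Wu, Lin, Mross and Jorswieck [11]. They bound the worst-case PUPE of i.i.d. Gaussian codebooks under a decoding deadline, and they observe an energy loss that grows with the maximum delay. Their sequel [12] reduces the loss by removing the deadline. Both papers give achievability bounds, so they leave open whether the loss belongs to the channel or to the codebook. We know of no earlier converse that separates the Gaussian AUMAC from the synchronous UMAC at finite energy.

We prove such a converse when users and messages are linear in $n$, the messages are distinct, and the maximum delay grows without bound.

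- At every positive density, delays cost at least as much as one unknown carrier phase per user. For sublinear delays and low density, they cost exactly that, at every energy and payload (Theorem 2).
- At sufficiently low density, delays up to $\alpha n$ cost only $\log(1+\alpha\sqrt E)+O(1)$ further nats, despite the deadline (Theorem 3).
- In the same asymptotic regime, i.i.d. Gaussian codebooks do no better than guessing (Proposition 1).

A delay rotates different frequencies by different phases, and a codeword may spread its energy over frequencies in any way. The difficulty is to show that no such design beats a single tone. Theorem 1 does this by a subharmonicity argument.

*Notation:* Logarithms are natural, $[n]=\{1,\dots,n\}$, $j=\sqrt{-1}$, and $a_+=\max\{a,0\}$. The standard normal distribution function is $\Phi=1-Q$. On $\mathbb T=\mathbb R/2\pi\mathbb Z$, both $d\theta$ and $|\cdot|$ refer to Lebesgue measure normalized to total mass one, and $\Theta$ is uniform. We write $I_0(r)=\int e^{r\cos\theta}d\theta$. We identify $\mathbb C$ with $\mathbb R^2$, and $\zeta,\zeta_1,\zeta_2,\dots$ are independent complex variables whose real and imaginary parts are independent $\mathcal N(0,1)$. The Marcum function is $Q_1(a,\tau)=\Pr(|a+\zeta|>\tau)$.

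## II. System Model and Preliminaries

**Definition 1.** A delay vector is an integer vector $\mathbf d=(d_1,\dots,d_K)$ with $0=d_1\le\dots\le d_K\le D$, where $D<n$.

The messages $W_1,\dots,W_K$ are drawn uniformly without replacement from $[M]$, and we call them active. The receiver observes
$$Y_t=\sum_{i=1}^K x_{t-d_i}(W_i)+Z_t,\qquad t\in[n],$$
where the $Z_t$ are i.i.d. $\mathcal N(0,1)$ and $x_t(m)=0$ for $t\notin[n]$.

**Definition 2.** A code consists of codewords $x(1),\dots,x(M)\in\mathbb R^n$ with $\|x(m)\|^2\le E$ and a decoder $g(Y^n,\mathbf d)$ that outputs a $K$-element subset of $[M]$. Its worst-case PUPE is
$$\mathrm P_{\rm PUPE}=\max_{\mathbf d}\frac1K\sum_{i=1}^K\Pr\big(W_i\notin g(Y^n,\mathbf d)\big).$$
The infimum over all codes is denoted by $\epsilon_n^*$.

Unless stated otherwise, $E>0$ is fixed and, as $n\to\infty$,
$$\frac Kn\to\mu\in(0,\infty),\qquad \log\frac{M-K}{K}\to k\in(0,\infty),\qquad D\to\infty,\qquad \frac Dn\to\alpha\in[0,1).\tag{1}$$

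**Remark 1.** This is the model of [11] with $E=n\mathsf P'$, except that [11] draws the messages independently and charges for coincidences by a separate term. We call $\mu$ the density and $k$ the payload, since $\frac1K\log\binom MK$ tends to $k+1+O(e^{-k})$.

**Detection.** Let $X$ be a bounded random vector and $Z$ an independent standard Gaussian vector. The likelihood ratio of $X+Z$ against $Z$ is $\Lambda_X(y)=\mathbb E\,e^{\langle X,y\rangle-\|X\|^2/2}$. For $\gamma>0$, define the risk
$$R_\gamma(X):=\min_{\rm tests}\big[\Pr(\text{miss})+\gamma\Pr(\text{false alarm})\big]=\mathbb E\min\{\Lambda_X(Z),\gamma\}.$$
For a tone $X=\sqrt E e^{j\Theta}$, we have $\Lambda_X(y)=e^{-E/2}I_0(\sqrt E|y|)$. The optimal tests compare $|y|$ with a threshold $\tau$. They have false-alarm probability $e^{-\tau^2/2}$ and detection probability $Q_1(\sqrt E,\tau)$ [13]. We write $R^*_\gamma(E)$ for the risk of the tone. It is non-increasing in $E$, since the receiver can add noise.

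By monotonicity in $\tau$, exactly one $\tau>0$ satisfies
$$1-Q_1(\sqrt E,\tau)=e^{k-\tau^2/2}=:\epsilon_0(E,k).\tag{2}$$
The function $\epsilon_0$ is continuous and decreasing in $E$. For this $\tau$ and $\gamma_0=e^{-E/2}I_0(\sqrt E\tau)$,
$$R^*_{\gamma_0}(E)=(1+\gamma_0e^{-k})\,\epsilon_0(E,k).\tag{3}$$

**Decoding by scores.** All decoders constructed below assign a score to each message and list the $K$ largest. Given a threshold, let $N_{\rm md}$ count the active messages with score at most the threshold, and let $N_{\rm fa}$ count the inactive messages with a larger score. Then
$$\#\{\text{active messages not listed}\}\le\max\{N_{\rm md},N_{\rm fa}\}.\tag{4}$$
Indeed, either every message above the threshold is listed, or every listed message is above it. In the second case, use that the list misses as many active messages as it contains inactive ones.

## III. Main Results

The first result concerns a single periodic signal with a random shift, written in terms of its Fourier coefficients.

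**Theorem 1.** *Let $n_1,\dots,n_J$ be nonzero integers, let $\sum_l|a_l|^2\le E$, and let $X=(a_le^{jn_l\Theta})_{l\in[J]}\in\mathbb C^J$. Then*
$$R_\gamma(X)\ge R_\gamma^*(E)\qquad\text{for every }\gamma>0.$$
*Consequently, every test for $X$ with false-alarm probability at most $e^{-\tau^2/2}$ has detection probability at most $Q_1(\sqrt E,\tau)$.*

Appendix A contains the proof. The theorem compares two likelihood ratios in convex order. Kahane's inequality [14], the usual tool for this, needs pointwise ordered covariances, whereas here both covariances integrate to zero. Instead, we view the matched-filter output as the boundary value of an analytic function vanishing at the origin. The device of integrating a subharmonic function over a set of rotations comes from Baernstein's star function [15]. An inequality of similar spirit for areas is due to Alexander, Taylor and Ullman [16].

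The central result is the following.

**Theorem 2.** *Assume (1).*

*(i) For every density $\mu>0$, we have $\liminf\epsilon_n^*\ge\epsilon_0(E,k)$.*

*(ii) If $\mu(1+e^k)<(1-\alpha)/2$, then $\limsup\epsilon_n^*\le\epsilon_0((1-\alpha)E,k)$. In particular,*
$$\lim_{n\to\infty}\epsilon_n^*=\epsilon_0(E,k)\qquad\text{if }\alpha=0\text{ and }\mu(1+e^k)<1/2.$$

*(iii) If $\alpha=0$, then for every $\mu>0$ and every integer $i\ge0$, we have $\limsup\epsilon_n^*\le\epsilon_0(E/v_i,k)$, where*
$$v_0=1+\mu E,\qquad v_{i+1}=1+\mu\big(2E\,\epsilon_0(E/v_i,k)+8v_i\big).$$

Appendix B contains the proof. Part (ii) uses frequency-shift keying with a cyclic prefix. Part (iii) applies approximate message passing (AMP), used for synchronous access in [3], to narrow subbands. It shows that the converse can remain nearly tight far beyond the densities covered by (ii).

**Remark 2.** For $D=0$ and $\mu(1+e^k)<1$, the limit of $\epsilon_n^*$ is the solution $\epsilon$ of
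$$\sqrt E=Q^{-1}(\epsilon)+Q^{-1}(\epsilon e^{-k}).\tag{5}$$
Orthogonal codewords attain it by (4), and Lemma 1 in Appendix B, with zero delay and the full band, gives the converse. This value is strictly below $\epsilon_0(E,k)$, because the test $|y|>\tau$ is not a likelihood-ratio test when the phase is known. Thus arbitrarily slowly growing delays have a cost that does not vanish with $n$.

This cost is a multi-user effect. With a fixed number of messages and $D=o(n)$, codewords that are constant on long disjoint intervals are asymptotically unaffected by the delays. At positive density, there is too little bandwidth near frequency zero for such a design.

We next allow delays proportional to the blocklength, as in [11].

**Theorem 3.** *Fix $\epsilon\in(0,1)$ and $\alpha_0<1$, and put*
$$k_\alpha(E)=\frac E2-\sqrt E\,Q^{-1}(\epsilon)-\log(1+\alpha\sqrt E).$$
*There are constants $C$ and $E_0$, depending only on $\epsilon$ and $\alpha_0$, such that the following holds under (1) for $E\ge E_0$ and $0\le\alpha\le\alpha_0$.*

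*(i) If $k\ge k_\alpha(E)+C$, then $\liminf\epsilon_n^*>\epsilon$ for every $\mu>0$.*

*(ii) If $k\le k_\alpha(E)-C$, then $\limsup\epsilon_n^*\le\epsilon$ whenever $\mu(1+e^k)\le1/(C\sqrt E)$.*

Appendix C contains the proof. Together with (5), the theorem shows that the best low-density payload is $E/2-\sqrt E\,Q^{-1}(\epsilon)+c\log E+O(1)$, with the following coefficients.

| Maximum delay | $c$ |
|---|---|
| $D=0$ | $+1/2$ |
| $D\to\infty$ and $D=o(n)$ | $0$ |
| $D\sim\alpha n$ with $0<\alpha<1$ | $-1/2$ |

**Remark 3.** The converse proofs let the receiver know $\mathbf d$ and observe all $n+D$ channel outputs. The constructions use neither. Theorems 2 and 3 therefore hold with or without the deadline, and with or without delay information.

Finally, spectrally white codewords fail in this regime.

**Proposition 1.** *Assume (1). Suppose that a sequence of codes satisfies*
$$\frac1M\sum_m\Big|\sum_tx_t(m)x_{t-u}(m)\Big|\to0\qquad\text{for every fixed }u\ne0 .$$
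*Then $\liminf\mathrm P_{\rm PUPE}\ge\lim(1-K/M)$, which is the PUPE of guessing.*

Appendix D contains the proof. The hypothesis holds in probability for i.i.d. Gaussian codebooks with variance at most $E/n$, with codewords that violate the energy constraint replaced by zero, since each term has mean at most $E/\sqrt n$. This does not conflict with the finite-blocklength bounds of [11], [12]. It shows that these codebooks need unbounded energy in the limit (1).

## IV. Numerical Results

The table gives the minimum low-density energy for $\epsilon=10^{-3}$. The entries are approximations obtained from (2) and (5) by Gaussian tail expansions. No proof depends on them.

| $k$ (nats) | Synchronous | $D\to\infty$, $D=o(n)$ | Loss |
|---|---|---|---|
| 10 | 71.1 | 78.1 | 0.40 dB |
| 30 | 128.1 | 135.3 | 0.24 dB |
| 100 | 305.0 | 312.6 | 0.11 dB |

For a larger density, take $k=100$ and $\mu=10^{-3}$, which is about $0.1$ nat per channel use. With $E=316$, Theorem 2(iii) gives $v_0,\dots,v_3\approx1.316,\ 1.079,\ 1.011,\ 1.009$, and $E/v_3>313$. For unbounded sublinear delays, the minimum energy therefore lies between about $312.6$ and $316$, a gap of $0.05$ dB.

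## V. Conclusions

With finite energy, linearly many users and messages, and unbounded delays, no codebook beats noncoherent orthogonal signaling. This gives the exact limiting PUPE for sublinear delays at low density. For linear delays, we determined the low-density payload to within a bounded number of nats, and the delay fraction enters only through a logarithm.

We do not determine the optimum at high density or the bounded term for linear delays. The proof of Theorem 2(i) uses compactness and gives no rate of convergence in $n$.

## Appendix A: Proof of Theorem 1

We first prove a deterministic inequality and then average it over the noise.

Let $f$ be a complex polynomial with $f(0)=0$, and put
$$F(\phi)=\int\exp\operatorname{Re}\big(e^{j\phi}f(e^{j\theta})\big)\,d\theta .$$
We claim that, for every $\lambda>0$,
$$\int(\lambda-F(\phi))_+\,d\phi\le\int\big(\lambda-I_0(|f(e^{j\theta})|)\big)_+\,d\theta.\tag{6}$$

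Jensen's inequality gives $F\ge1$, so we may assume $\lambda>1$. Choose $u>0$ with $I_0(u)=\lambda$, let $\mathcal S=\{\phi:F(\phi)\le\lambda\}$, and define
$$v(z)=\int_{\mathcal S}e^{\operatorname{Re}(e^{j\phi}z)}d\phi,\qquad w(z)=\int_{\mathbb T\setminus\mathcal S}e^{\operatorname{Re}(e^{j\phi}z)}d\phi .$$
Both functions are convex, hence subharmonic, and $v(z)+w(z)=I_0(|z|)$.

Let $h$ be the continuous function that equals $v$ on $|z|\ge u$ and is harmonic on $|z|<u$. It is the Poisson modification of $v$ and is therefore subharmonic on $\mathbb C$ [17]. Its value at $0$ is the mean of $v$ over $|z|=u$, so $h(0)=\lambda|\mathcal S|$.

On $|z|=u$, we have $w=\lambda-h$. The maximum principle gives $w\le\lambda-h$ inside the disc. Hence
$$h(z)\le v(z)+\big(\lambda-I_0(|z|)\big)_+\qquad\text{for all }z\in\mathbb C.$$
Since $h\circ f$ is subharmonic and $f(0)=0$,
$$\lambda|\mathcal S|\le\int h(f(e^{j\theta}))\,d\theta\le\int_{\mathcal S}F(\phi)\,d\phi+\int\big(\lambda-I_0(|f(e^{j\theta})|)\big)_+d\theta .$$
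This is (6).

For the theorem, monotonicity of $R_\gamma^*$ lets us assume $\sum_l|a_l|^2=E$. Under noise alone,
$$e^{E/2}\Lambda_X=\int\exp\operatorname{Re}\Big(\sum_la_l\bar\zeta_le^{jn_l\theta}\Big)d\theta .$$
Conjugating the terms with $n_l<0$ does not change the real part. This variable therefore has the law of $F(0)$ for the random polynomial $f(z)=\sum_l|a_l|\zeta_lz^{|n_l|}$, which vanishes at $0$.

Every $F(\phi)$ has the law of $F(0)$, and every $f(e^{j\theta})$ has the law of $\sqrt E\zeta$. Taking expectations in (6) with $\lambda=\gamma e^{E/2}$ gives
$$\mathbb E(\gamma-\Lambda_X)_+\le\mathbb E\big(\gamma-e^{-E/2}I_0(\sqrt E|\zeta|)\big)_+ .$$
Since $\min\{a,\gamma\}=\gamma-(\gamma-a)_+$, this says $R_\gamma(X)\ge R^*_\gamma(E)$. The statement about tests follows by taking $\gamma=e^{-E/2}I_0(\sqrt E\tau)$. ∎

## Appendix B: Proof of Theorem 2

Pad the codewords with zeros to length $3n$, and let $T$ be the cyclic shift on $\mathbb R^{3n}$. A delay $d\le D$ then acts as $T^d$. The spectral measure of $x\in\mathbb R^{3n}$ is the positive measure $\nu_x$ on the discrete Fourier frequencies with $\langle T^ux,x\rangle=\int e^{ju\omega}d\nu_x(\omega)$.

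A *band* is a symmetric finite union $G\subseteq\mathbb T$ of closed arcs that does not depend on $n$. Let $\Pi_G$ be the orthogonal projection of $\mathbb R^{3n}$ onto the frequencies in $G$. It commutes with $T$.

The first lemma refines the list-decoding converse of [1]. It reduces the AUMAC to the detection of single codewords, while discarding the receiver's knowledge of $\mathbf d$ and a small set of frequencies.

**Lemma 1.** *Let $K$ and $M$ be as in (1), let $D<n$ be arbitrary, and fix $\gamma>0$. There is a function $c(\beta)$, depending only on $\mu,k,E,\gamma$, with $c(\beta)\to c(0)=0$ as $\beta\to0$, such that the following holds. For every band with $|G|\ge1-\beta$, every sequence of random variables $\delta\in\{0,\dots,D\}$, and every sequence of codes,*
$$(1+\gamma e^{-k})\,\mathrm P_{\rm PUPE}\ge\frac1M\sum_{m}R_\gamma\big(T^\delta\Pi_Gx(m)\big)-c(\beta)-o(1).$$

The second lemma transfers Theorem 1 to arbitrary signals and finitely many integer delays.

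**Lemma 2.** *For all $E,\gamma,\beta,\eta>0$, there are a band with $|G|\ge1-\beta$ and an integer $B$ such that, for $\delta$ uniform on $\{0,\dots,B-1\}$,*
$$R_\gamma(T^\delta\Pi_Gx)\ge R_\gamma^*(E)-\eta$$
*for all $n$ and all $x\in\mathbb R^{3n}$ with $\|x\|^2\le E$.*

The lemmas are proved in Appendices E and F.

**Part (i).** Since $D\to\infty$, eventually $D\ge B$. Apply both lemmas with $\gamma=\gamma_0$, let $n\to\infty$, and then let $\beta,\eta\to0$. Equation (3) gives the claim.

**Part (ii).** Put $n'=n-D$. For some fixed $\eta>0$ and all large $n$, the interval $[\eta,\pi-\eta]$ contains $M$ distinct multiples $\omega_m$ of $2\pi/n'$. Take $x_t(m)=a\cos(\omega_mt)$ for $t\in[n]$. Since $\sum_t\cos^2(\omega_mt)=n/2+O(1)$ uniformly in $m$, the energy constraint permits $a^2=(2E-o(1))/n$.

The receiver uses the scores
$$\Big|\sqrt{2/n'}\sum_{t=D+1}^nY_te^{-j\omega_mt}\Big| .$$
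For every $\mathbf d$, they are independent given the messages. Inactive scores have the law of $|\zeta|$. Active scores have the law of $|\sqrt{E_n}+\zeta|$, where $E_n=a^2n'/2\to(1-\alpha)E$. At the threshold given by (2) for this limiting energy, both $N_{\rm md}/K$ and $N_{\rm fa}/K$ converge in mean to $\epsilon_0((1-\alpha)E,k)$. Now apply (4).

**Part (iii).** We use the state evolution theorem of [18] in its vector-valued form [19], applied to real and imaginary parts:

> Let $A$ be a $b\times M'$ matrix with i.i.d. $\mathcal N(0,1/b)$ entries, where $b\to\infty$ and $M'/b\to\rho>0$. Let $s\in\mathbb C^{M'}$ have uniformly bounded entries whose empirical law converges in probability to the law of a circularly symmetric variable $S$. Let $y=As+(\zeta_1,\dots,\zeta_b)$, with $A$, $s$ and the noise independent. Define
> $$\sigma_0^2=1+\tfrac\rho2\mathbb E|S|^2,\qquad\sigma_{i+1}^2=1+\tfrac\rho2\mathbb E\big|S-\mathbb E[S\mid S+\sigma_i\zeta]\big|^2 .$$
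> For each fixed $i$, AMP produces a vector $r$, continuous in $(A,y)$, such that the joint empirical law of the entries of $(s,r)$ converges in probability to the law of $(S,S+\sigma_i\zeta)$.

Fix $i$ and $E'<E$. Take $\rho=2\mu(1+e^k)$, and let $S$ equal $\sqrt{E'}e^{j\Theta}$ with probability $1/(1+e^k)$ and $0$ otherwise. Put $\epsilon'=\epsilon_0(E'/\sigma_i^2,k)$, and let $\tau$ be the corresponding threshold in (2).

*Construction.* For fixed $b$, form $\lfloor(n'-1)/(2b)\rfloor$ disjoint subbands, each consisting of $b$ consecutive multiples of $2\pi/n'$ in $(0,\pi)$. Divide the messages evenly among them. Each subband receives an independent matrix $A$, with one column $A_m$ for each of its messages.

Let $c_m=\sqrt{E'}e^{j\phi_m}A_m$ with independent uniform phases $\phi_m$, and replace $c_m$ by zero if $\|c_m\|^2>(E+E')/2$. The probability of any replacement in a given subband vanishes as $b\to\infty$. If $\omega_1,\dots,\omega_b$ are the frequencies of the subband of $m$, set
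$$x_t(m)=\sqrt{2/n'}\,\operatorname{Re}\sum_{l=1}^bc_{m,l}e^{j\omega_lt},\qquad t\in[n].$$
The energy is at most $\|c_m\|^2(1+2bD/n')\le E$ for large $n$.

*Decoding.* The receiver takes the Fourier transform of the last $n'$ samples. Within a subband, a delay multiplies $c_m$ by a diagonal matrix within $2\pi bD/n'\to0$ of a unimodular scalar. Apart from replacements and this vanishing error, the subband output is $As$ plus noise. The active entries of $s$ have modulus $\sqrt{E'}$ and independent uniform phases, whatever the delays. Their number is hypergeometric, so it is $2\mu b+o(b)$ in probability.

Use the scores $|r_m|$ and the threshold $\sigma_i\tau$. Let $n\to\infty$ and then $b\to\infty$. By continuity of $r$ and state evolution, both error counts of a subband, divided by $2\mu b$, converge in mean to $\epsilon'$, uniformly in $\mathbf d$. Thus, for any $\eta>0$, a large fixed $b$ makes the sum over subbands of the larger count have mean at most $(\epsilon'+\eta)K$ for all large $n$ and all $\mathbf d$.

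*One codebook for all delays.* The conditional mean of that sum given the codebook is a sum of independent bounded variables, one per subband. By Hoeffding's inequality, it exceeds $(\epsilon'+2\eta)K$ with probability exponentially small in $n$. There are at most $\binom{K+D}{D}=e^{o(n)}$ delay vectors. By (4), some codebook therefore has $\mathrm P_{\rm PUPE}\le\epsilon'+2\eta$.

*Bounding $\sigma_i$.* We have $\sigma_0^2=1+\mu E'$. Given $S+\sigma_i\zeta$, estimate $S$ by $0$ if the modulus is at most $\sigma_i\tau$, and otherwise by the nearest point of modulus $\sqrt{E'}$. A miss or a false alarm has squared error $E'$. A detection has squared error at most $4\sigma_i^2|\zeta|^2$. Since the conditional mean does at least as well,
$$\sigma_{i+1}^2\le1+\mu\big(2E'\epsilon_0(E'/\sigma_i^2,k)+8\sigma_i^2\big).$$
The right side increases with $\sigma_i^2$. By induction, $\sigma_i^2$ is at most $v_i$ computed at energy $E'$. Let $\eta\to0$ and $E'\uparrow E$. ∎

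## Appendix C: Proof of Theorem 3

Put $z=Q^{-1}(\epsilon)$. The constants $C_1,C_2,\dots$ depend at most on $\epsilon$ and $\alpha_0$. The next lemma, proved in Appendix G, bounds the risk through the Bhattacharyya average that defines the cutoff rate [20].

**Lemma 3.** *Let $\|X\|^2=E'>0$ almost surely, let $X'$ be an independent copy of $X$, and let $\kappa\ge\mathbb E\,e^{-\|X-X'\|^2/8}$. If $y\in\mathbb R$ and $\log\gamma\ge E'/2+y\sqrt{E'}+\log\kappa$, then*
$$R_\gamma(X)\ge\Phi(y)-\frac{2}{\Phi(y-1)\sqrt{E'}} .$$

**Part (i).** The function $\varphi(\theta)=e^{-E(1-\cos\theta)/16}$ has mean $O(E^{-1/2})$. Choose a trigonometric polynomial $P\ge\varphi$ with at most twice this mean. For $\varrho>0$, let
$$G=\{\omega:|1-e^{jq\omega}|\ge\varrho\text{ for }1\le q\le\deg P\}.$$
Then $|G|\to1$ as $\varrho\to0$. Let $\delta$ be uniform on $\{0,\dots,D\}$. For a codeword $x$, put
$$\tilde x=\Pi_Gx,\qquad E'=\|\tilde x\|^2,\qquad\Delta=E-E',\qquad\psi(u)=\|T^u\tilde x-\tilde x\|^2 .$$
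Suppose first that $E'\ge E/2$. We bound $\psi$ from below in two ways.

*Finite duration.* For $0<u\le D$, let $l=\lceil n/u\rceil\le2n/u$. Since $n\le lu<2n$, the vectors $x$ and $T^{lu}x$ have disjoint supports. The triangle inequality gives $\sqrt E\le\sqrt2\|x\|\le l\|T^ux-x\|$. The part of $x$ outside $G$ has energy at most $\Delta$, so
$$\psi(u)\ge\frac{Eu^2}{4n^2}-4\Delta,\qquad|u|\le D.$$

*Rotation of phases.* With $\bar\nu=\nu_{\tilde x}/E'$, we have $\psi(u)\ge E\int(1-\cos u\omega)\,d\bar\nu(\omega)$. Jensen's inequality gives $e^{-\psi(u)/16}\le\int P(u\omega)\,d\bar\nu(\omega)$.

Apply one bound to each factor of $e^{-\psi/8}=e^{-\psi/16}e^{-\psi/16}$. For $X=T^\delta\tilde x$ and $w(u)=e^{-Eu^2/(64n^2)}$, this gives
$$\mathbb E\,e^{-\|X-X'\|^2/8}\le\frac{e^{\Delta/4}}{D+1}\sup_{\omega\in G}\sum_{|u|\le D}w(u)P(u\omega).$$
The weight $w$ is a mixture of indicators of intervals. Hence $|\sum_{|u|\le D}w(u)e^{jq\omega u}|\le2/\varrho$ for $\omega\in G$ and $1\le|q|\le\deg P$. The nonconstant terms of $P$ therefore contribute $o(1)$. For the constant term,
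$$\limsup_n\frac1{D+1}\sum_{|u|\le D}w(u)\le\min\Big\{2,\frac{15}{\alpha\sqrt E}\Big\}\le\frac{17}{1+\alpha\sqrt E}.$$
Thus, for all large $n$ and uniformly in $x$, Lemma 3 applies with
$$\kappa=e^{\Delta/4}\kappa_0,\qquad\kappa_0=\frac{C_1}{\sqrt E\,(1+\alpha\sqrt E)} .$$

Set $y=-z+C_2/\sqrt E$ and $\log\gamma=E/2+y\sqrt E+\log\kappa_0$. The condition on $\gamma$ in Lemma 3 holds for large $E$, because
$$\log\gamma-\big(E'/2+y\sqrt{E'}+\log\kappa\big)\ge\Delta/4-|y|\Delta/\sqrt E\ge0 .$$
Choosing $C_2$ and then $E_0$ large enough, we obtain
$$R_\gamma(T^\delta\tilde x)\ge\epsilon+E^{-1/2}.\tag{7}$$

If $E'<E/2$, reveal $\delta$ to the detector and raise the energy to $E/2$. Neither step increases the risk. The resulting risk is at least $\Phi\big((\log\gamma-E/4)/\sqrt{E/2}\big)$, which tends to $1$ as $E\to\infty$. So (7) holds for every codeword.

Lemma 1 and $\varrho\to0$ now give $(1+\gamma e^{-k})\liminf\epsilon_n^*\ge\epsilon+E^{-1/2}$. If $k\ge k_\alpha(E)+C_2+\log C_1$, then $\gamma e^{-k}\le E^{-1/2}$, and hence $\liminf\epsilon_n^*>\epsilon$.

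**Part (ii).** Fix a smooth real pulse $p$ supported in $[0,(1-\alpha_0)/2]$ with $\int_{\mathbb R}p^2=1$. Let $\omega_m=\pi/4+\pi m/(2M)$ and
$$x_t(m)=\sqrt{2(E-1)/n}\;p(t/n)\cos(\omega_mt).$$
For large $n$, these codewords meet the energy constraint, and no delayed codeword is truncated. For the at most $1+\alpha\sqrt E$ multiples $s$ of $E^{-1/2}$ in $[0,\alpha]$, define
$$h_{m,s}(t)=\sqrt{2/n}\;p(t/n-s)e^{-j\omega_mt}.$$
The score of $m$ is $\max_s|\sum_tY_th_{m,s}(t)|$.

*Interference.* Summing by parts twice gives, uniformly in $s$ and $s'$,
$$\Big|\frac1n\sum_tp(t/n-s)\,p(t/n-s')e^{j\omega t}\Big|\le\frac{C_3}{n^2|1-e^{j\omega}|^2}.\tag{8}$$
For $\omega=\omega_m-\omega_{m'}\ne0$, this is at most $C_3(M/n)^2/(m-m')^2$. For $\omega=\omega_m+\omega_{m'}$, it is $O(n^{-2})$. The messages are distinct, so the other users contribute at most $C_4\sqrt E(M/n)^2+o(1)$ to any filter output, for every $\mathbf d$. Under the density condition with $C$ large, this is at most $E^{-1/2}$.

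*Signal and noise.* For an active message with delay $d$, some grid point $s$ satisfies $|s-d/n|\le2/\sqrt E$. Since $\int p(t)p(t-a)\,dt\ge1-a^2\|p'\|_2^2/2$, its own contribution to that filter has modulus at least $\sqrt E-C_5/\sqrt E$. By (8), the noise terms $N_{m,s}=\sum_tZ_th_{m,s}(t)$ converge in law to $\zeta$, uniformly in $m$ and $s$.

Take the threshold $\tau=\sqrt E-z-(C_5+2)/\sqrt E$.

- An active message is counted in $N_{\rm md}$ only if the component of $N_{m,s}$ along its own contribution is at most $-z-E^{-1/2}$. The indicator of this event has a $\sqrt E$-Lipschitz majorant with mean at most $\epsilon+o(1)$.
- An inactive message is counted in $N_{\rm fa}$ only if $\max_s|N_{m,s}|>\tau-E^{-1/2}$. This indicator has a $\sqrt E$-Lipschitz majorant with mean at most $(1+\alpha\sqrt E)e^{-(\tau-2/\sqrt E)^2/2}+o(1)$. This is at most $\epsilon e^{-k}+o(1)$ when $k\le k_\alpha(E)-C$ and $C$ is large.

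By (8), the Gram matrix of the filters has absolute row sums bounded in $n$. Given the messages and delays, each of the two sums of majorants is therefore an $O(\sqrt n)$-Lipschitz function of the noise. The Gaussian Poincaré inequality bounds its variance by $O(n)$. Hence $\mathbb E\max\{N_{\rm md},N_{\rm fa}\}\le\epsilon K+o(K)$ uniformly in $\mathbf d$, and (4) completes the proof. ∎

## Appendix D: Proof of Proposition 1

Let $\delta$ be uniform on $\{0,\dots,B-1\}$, let $\Lambda_m$ be the likelihood ratio of $T^\delta x(m)$, and let $r_m(u)=\langle T^ux(m),x(m)\rangle$. Under noise alone,
$$\mathbb E(\Lambda_m-1)^2=\frac1{B^2}\sum_{d,d'<B}\big(e^{r_m(d-d')}-1\big)\le\frac{e^E}{B^2}\sum_{d,d'<B}|r_m(d-d')| .$$
The average over $m$ is at most $Ee^E/B+o(1)$. Also $R_1(T^\delta x(m))=1-\frac12\mathbb E|\Lambda_m-1|$. Apply Lemma 1 with $G=\mathbb T$ and $\gamma=1$, and let $B\to\infty$. This gives $\liminf\mathrm P_{\rm PUPE}\ge1/(1+e^{-k})=\lim(1-K/M)$. ∎

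## Appendix E: Proof of Lemma 1

**Step 1: few delay values.** Let $q=\lceil\sqrt n\rceil$. Let $\hat\pi$ be the empirical law of the value $0$ together with $q-1$ independent copies of $\delta$. The likelihood ratio of a fixed signal of energy at most $E$ has second moment at most $e^E$. Replacing the law of $\delta$ by $\hat\pi$ therefore changes each $\Lambda_{T^\delta\Pi_Gx(m)}(Z)$ by at most $2/q+\sqrt{e^E/q}$ in mean absolute value. Fix a realization of $\hat\pi$ that lowers the average risk by at most this amount. It suffices to treat $\delta\sim\hat\pi$.

**Step 2: independent activity.** Let $p=K/M$. Take independent variables $\xi_m\sim\mathrm{Bernoulli}(p)$ and $\delta_m\sim\hat\pi$, and put
$$Y=\sum_m\xi_mT^{\delta_m}x(m)+Z\in\mathbb R^{3n},\qquad\mathcal A=\{m:\xi_m=1\}.$$
Add or delete uniformly random elements to turn $\mathcal A$ into a set $\tilde{\mathcal A}$ of size $K$. Then $\tilde{\mathcal A}$ is uniform, and $\mathbb E|\mathcal A\triangle\tilde{\mathcal A}|\le\sqrt K$.

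Let $\tilde Y$ be the output for $\tilde{\mathcal A}$ with the same noise, and let $\mathbf d$ be the sorted list of its delays. Given $\mathbf d$, the assignment of messages to delays is uniform, by symmetry. Moreover, $\Pr(d_1\ne0)\le(1-1/q)^K\to0$.

Let $\hat{\mathcal A}$ be the decoder's output on $(\tilde Y,\mathbf d)$, or a fixed $K$-set if $d_1\ne0$. Since $|\hat{\mathcal A}|=|\tilde{\mathcal A}|$,
$$\mathbb E|\mathcal A\setminus\hat{\mathcal A}|\le K\,\mathrm P_{\rm PUPE}+o(K),\qquad\mathbb E|\hat{\mathcal A}\setminus\mathcal A|\le K\,\mathrm P_{\rm PUPE}+o(K).\tag{9}$$

**Step 3: the side information is small.** Put $V=\Pi_GY$ and $V^\perp=Y-V$. Let $S_0$ consist of $\mathbf d$ and the triples $(m,\xi_m,\delta_m)$ for $m\in\mathcal A\triangle\tilde{\mathcal A}$, and let $S=(V^\perp,S_0)$. Then $\hat{\mathcal A}$ is a function of $(V,S)$, and
$$H(S_0)\le q\log(K+1)+\log(M+1)+\sqrt K\log(2Mq)=o(n).$$
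The vector $V^\perp$ lies in a space of dimension at most $3\beta n+O(1)$. Its noise is independent of $V$ and of all the $\xi_m,\delta_m$. By independence over $m$, the covariance of its signal part has trace at most $KE$. The Gaussian maximum-entropy bound and the chain rule give
$$\sum_mI(\xi_m;S\mid V,\xi_{<m})=I(\xi;S\mid V)\le\frac{3\beta n}2\log\Big(1+\frac{\mu E}{3\beta}\Big)+o(n).\tag{10}$$
Write the right side as $M(\iota(\beta)+o(1))$, where $\iota(\beta)\to\iota(0)=0$.

**Step 4: removing the side information.** Consider the loss
$$L_m=\frac1p\mathbb 1\{m\in\mathcal A\setminus\hat{\mathcal A}\}+\frac\gamma{1-p}\mathbb 1\{m\in\hat{\mathcal A}\setminus\mathcal A\}.$$
For large $n$, it is bounded by a constant $L=L(k,\gamma)$. By (9),
$$\frac1M\sum_m\mathbb EL_m\le(1+\gamma e^{-k})\mathrm P_{\rm PUPE}+o(1).$$

For a given $m$, replace $S$ by a fresh sample from its conditional law given $(V,\xi_{<m})$. By Pinsker's inequality, $\mathbb EL_m$ changes by at most $L\sqrt{I(\xi_m;S\mid V,\xi_{<m})/2}$.

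After this replacement, the decision on $m$ is a randomized function of $(V,\xi_{<m})$. That pair can be generated from $\xi_mT^{\delta_m}\Pi_Gx(m)+Z$ by projecting onto $G$ and independently simulating the other messages. The new expected loss is therefore at least $R_\gamma(T^{\delta_m}\Pi_Gx(m))$.

Average over $m$, and use (10) and concavity of the square root. The lemma follows with $c(\beta)=L\sqrt{\iota(\beta)/2}$. ∎

## Appendix F: Proof of Lemma 2

For a compact symmetric set $G\subseteq\mathbb T$, let $\mathcal M(G)$ be the weakly compact set of symmetric positive measures on $G$ with mass at most $E$. For $\nu\in\mathcal M(\mathbb T)$, let $(U_d)$ be the centered stationary Gaussian sequence with covariance $r(u)=\int e^{ju\omega}d\nu$. Define
$$\Lambda_B=\frac1B\sum_{d=0}^{B-1}e^{U_d-r(0)/2},\qquad\mathcal R_B(\nu)=\mathbb E\min\{\Lambda_B,\gamma\}.$$
The risk in the lemma equals $\mathcal R_B(\nu_{\Pi_Gx})$. The function $\mathcal R_B$ is weakly continuous, since it depends continuously on $r(0),\dots,r(B-1)$. Concavity of $\min\{\cdot,\gamma\}$ and stationarity give $\mathcal R_{2B}\ge\mathcal R_B$.

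The first two steps show that
$$\liminf_{B\to\infty}\mathcal R_B(\nu)\ge R^*_\gamma(E)\qquad\text{if $\nu$ has no atom in }2\pi\mathbb Q.\tag{11}$$

**Step 1: finitely many atoms.** Let $\nu$ consist of masses $a_l^2/2$ at $\pm\omega_l$ for $l\in[J]$, with every $\omega_l\notin2\pi\mathbb Q$. For a probability measure $\lambda$ on $\mathbb T^J$, let $\mathcal R[\lambda]$ be the risk of the vector $(a_le^{jh_l})_l$ with $h\sim\lambda$. This functional is concave and translation invariant. It is weakly continuous by bounded convergence.

By the Kronecker–Weyl theorem, the multiples of $\boldsymbol\omega=(\omega_1,\dots,\omega_J)$ are equidistributed in their closure $H$, which is a closed subgroup of $\mathbb T^J$. Writing $\lambda_H$ for its Haar measure, we get $\mathcal R_B(\nu)\to\mathcal R[\lambda_H]$. The group $H$ is a finite union of cosets of its identity component $H_0$, so $\mathcal R[\lambda_H]\ge\mathcal R[\lambda_{H_0}]$.

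The group $H_0$ is a torus. Parametrize it as $h_l=\langle\mathbf n_l,\vartheta\rangle$ with $\vartheta\in\mathbb T^s$ and $\mathbf n_l\in\mathbb Z^s$. Some positive multiple of $\boldsymbol\omega$ lies in $H_0$, and it has no zero coordinate. Hence every $\mathbf n_l$ is nonzero.

A nonzero integer vector is orthogonal to $(1,t,\dots,t^{s-1})$ for only finitely many integers $t$. By comparing Fourier coefficients, the law of $\vartheta=\Theta\cdot(1,t,\dots,t^{s-1})$ therefore converges to Haar measure as $t\to\infty$. For large $t$, each $h_l$ is then a nonzero integer multiple of $\Theta$, so Theorem 1 applies. By weak continuity, $\mathcal R[\lambda_{H_0}]\ge R^*_\gamma(E)$.

**Step 2: general measures.** Write $\nu=\nu_J+\nu'$, where $\nu_J$ retains the $J$ largest pairs of atoms, or all of them if there are fewer. Let $r_J$ and $r'$ be the corresponding covariances. Realize $(U_d)$ as a sum of two independent sequences with these covariances, and let $\Lambda_B^J$ be formed from the first. Then
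$$\mathbb E(\Lambda_B-\Lambda_B^J)^2=\frac1{B^2}\sum_{d,d'<B}\big(e^{r(d-d')}-e^{r_J(d-d')}\big)\le e^E\Big(\frac1{B^2}\sum_{d,d'<B}r'(d-d')^2\Big)^{1/2}.$$
As in Wiener's lemma, the quantity in the last parentheses equals
$$\iint\Big|\frac1B\sum_{d<B}e^{jd(\omega-\omega')}\Big|^2d\nu'(\omega)\,d\nu'(\omega')\ \longrightarrow\ \sum_\omega\nu'(\{\omega\})^2\qquad(B\to\infty).$$
This limit vanishes as $J\to\infty$. Step 1 now gives (11). If $\nu$ has no atoms, use instead that $\Lambda_B^J=1$ and $\min\{1,\gamma\}\ge R_\gamma^*(E)$.

**Step 3: uniformity.** Choose a compact symmetric set $G_0$ disjoint from $2\pi\mathbb Q$ with $|G_0|\ge1-\beta$. The open sets
$$\mathcal U_i=\{\nu\in\mathcal M(\mathbb T):\mathcal R_{2^i}(\nu)>R_\gamma^*(E)-\eta\}$$
increase with $i$ and cover $\mathcal M(G_0)$ by (11). By compactness, a single $\mathcal U_i$ contains $\mathcal M(G_0)$.

Let $G_\varrho$ be the closed $\varrho$-neighborhood of $G_0$. As $\varrho\downarrow0$, the compact sets $\mathcal M(G_\varrho)$ decrease to $\mathcal M(G_0)$, so one of them lies in $\mathcal U_i$. Every component of $G_\varrho$ contains an arc of radius $\varrho$, so there are finitely many components and $G_\varrho$ is a band. Take $G=G_\varrho$ and $B=2^i$. ∎

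## Appendix G: Proof of Lemma 3

Let $\ell_x(\cdot)=e^{\langle x,\cdot\rangle-E'/2}$, $Y=X+Z$, and $U=\Lambda_X(Y)/(\kappa\,\ell_X(Y))$. We have $\mathbb E\sqrt{\ell_x(Z)\ell_{x'}(Z)}=e^{-\|x-x'\|^2/8}$ for $x,x'$ in the support of $X$. A change of measure and the Cauchy–Schwarz inequality give
$$\sqrt\kappa\;\mathbb E\sqrt U=\mathbb E_Z\Big[\sqrt{\Lambda_X(Z)}\;\mathbb E_X\sqrt{\ell_X(Z)}\Big]\le\big(\mathbb E\,e^{-\|X-X'\|^2/8}\big)^{1/2}.$$
Hence $\mathbb E\sqrt U\le1$.

Write $Z=NX/\sqrt{E'}+Z^\perp$, where $Z^\perp$ is orthogonal to $X$. Then $N\sim\mathcal N(0,1)$ is independent of $(X,Z^\perp)$, and
$$\log\Lambda_X(Y)=E'/2+\sqrt{E'}N+\log\kappa+\log U .$$
Since $\kappa U=\mathbb E_{X'}e^{\langle X'-X,Y\rangle}$ and $\langle X'-X,X\rangle\le0$, the variable $U$ is non-increasing in $N$ for fixed $(X,Z^\perp)$. Let $U_0$ be its value at $N=y-1$. Then $U_0$ is independent of $N$, and $\Phi(y-1)\,\mathbb E\sqrt{U_0}\le\mathbb E\sqrt U\le1$.

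If $N\le y$ and $\Lambda_X(Y)>\gamma$, then $\log U>\sqrt{E'}(y-N)$. There are two cases.

- If $N\le y-1$, then $U>e^{\sqrt{E'}}$. By Markov's inequality, this has probability at most $e^{-\sqrt{E'}/2}\le1/\sqrt{E'}$.
- If $y-1<N\le y$, then $0\le y-N<(\log U_0)_+/\sqrt{E'}$. Since $(\log u)_+\le\sqrt u$ and the density of $N$ is below $1$, this has probability at most $1/(\Phi(y-1)\sqrt{E'})$.

Therefore
$$R_\gamma(X)\ge\mathbb E\big[\Lambda_X(Z)\mathbb 1\{\Lambda_X(Z)\le\gamma\}\big]=\Pr(\Lambda_X(Y)\le\gamma)\ge\Phi(y)-\frac2{\Phi(y-1)\sqrt{E'}} .$$
This completes the proof. ∎
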